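# Minimax M-estimation under Adversarial Corruption via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the deviation bounds of Bhatt, Fang, Li and Samorodnitsky for Catoni's M-estimator, when an adversary may replace a fraction of the sample and only the $(1+\varepsilon)$-th central moment is bounded. The known proof traps the estimator between roots of two equations of degree $1+\varepsilon$, which must then be shown to exist and be estimated. We show that no such equation is needed. Jensen's inequality at three points gives a bound that is linear in the error, and the sample size condition says only that the three weights are non-negative. All constants and parameter ranges are retained. The same argument gives a closed-form tuning that has a smaller error bound and tolerates every corruption fraction below $1/2$, for every $\varepsilon\in(0,1]$.

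## 1. Introduction

Heavy tails and corrupted observations both make the empirical mean unreliable. In either situation, an estimator $\widehat\mu$ of a mean $\mu$ is naturally judged by the radius $\varrho$ for which it guarantees

$$\mathbb P\{|\widehat\mu-\mu|\ge\varrho\}\le\delta .$$

Suppose that $\mathbb E|X-\mu|^{1+\varepsilon}\le\upsilon$ and that a fraction $\eta$ of the $n$ observations is corrupted. Bhatt et al. (2022a) proved that Catoni's estimator with a bounded influence function attains, with explicit constants, the minimax order

$$\varrho\asymp \upsilon^{1/(1+\varepsilon)}\Big(\eta+\frac{\log(2/\delta)}{n}\Big)^{\varepsilon/(1+\varepsilon)}.$$

This is their Theorem 4.1. Their Theorem 3.1 is a separate version for finite variance. Our purpose is to prove both more simply, and we begin with the existing arguments in the two settings.

### 1.1. Finite Variance, $\varepsilon=1$

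Catoni (2012) bounds the estimating function above and below by quadratics, and locates the estimator between their roots. Bhatt et al. (2022a) add a corruption term, impose a condition on the discriminant, and estimate the resulting square roots. For clean data, Smola (2026, Lemma 24) gives a shorter argument that fixes the target accuracy and applies Markov's inequality at the two endpoints.

### 1.2. Infinite Variance, $\varepsilon<1$

The quadratics now become equations $Kx^{1+\varepsilon}-x+M=0$, which in general have no explicit solution. Chen et al. (2021, Lemma 2.3) use calculus to show that roots exist. Bhatt et al. (2022b) identify the description of these roots as the difficulty in extending Catoni's result, and the issue recurs in Fang et al. (2023). Under corruption, Bhatt et al. (2022a) rescale the equation to a normal form, invoke a bound on its smallest root, and undo the scaling. We know of no other proof of their Theorem 4.1.

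### 1.3. Main Results

1. We prove Theorem 4.1 of Bhatt et al. (2022a) without any root analysis. The idea is to write a shifted observation as the convex combination
$$y-u=h\cdot\frac yh+\frac uw\cdot(-w)+\Big(1-h-\frac uw\Big)\cdot0 .\tag{1}$$
The scaled error $u$ appears only in the *weights*. Jensen's inequality therefore gives a bound that is affine in $u$, and the radius solves a linear equation. The proof consists of Sections A.1 and A.4. The finite variance theorem needs only the expansion of a square in place of (1).

2. Two points of (1) suffice for a tuning with no auxiliary parameters. It raises the proven corruption tolerance to $1/2$. The earlier threshold is about $36\%$ at $\varepsilon=1$ and vanishes as $\varepsilon\downarrow0$.

3. We include a direct proof of the matching lower bound, so that the minimax claim is self-contained.

### 1.4. Other Related Work

The probabilistic step in our proof is not new. Reducing the tail of a monotone M-estimator to the sign of a sum goes back to Huber (1964), and the exponential moment bound is due to Catoni (2012). The corruption term $2A\eta$ and the convexity weight $h$ come from Bhatt et al. (2022a), who use $h$ in a two-point inequality.

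The closest other work is van Parys and Zwart (2026). For clean data, their Theorem 1 reduces the deviation bound to exponential moments at two points. They control these by pointwise majorants, whose coefficients solve a convex program, in order to design an optimal influence function. Our inequality (13) is an explicit majorant of that kind for a prescribed influence function.

Wang and Ramdas (2023) study Catoni's bounded influence function under total variation contamination. They avoid the relaxation $1+x\le e^x$, as we do in Corollary 4.2. It is classical that bounded, odd, monotone influence functions have breakdown point $1/2$ (Huber, 2004). Corollary 4.3 supplies an explicit deviation bound up to that point. For trimmed means under corruption, see Lugosi and Mendelson (2021) and Oliveira et al. (2025).

## 2. Contamination Model

Fix $\varepsilon\in(0,1]$ and $\upsilon>0$, and write $p=1+\varepsilon$. The clean observations $X_1,\dots,X_n$ are i.i.d., with mean $\mu$ and $\mathbb E|X_1-\mu|^p\le\upsilon$. An adversary sees all of them and reports $\tilde X_1,\dots,\tilde X_n$, subject only to

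$$\#\{i:\tilde X_i\ne X_i\}\le\eta n.\tag{2}$$

With the convention $0^0=1$, put

$$C=\Big(\frac{\varepsilon}{p}\Big)^{p/2}\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{(1-\varepsilon)/2},\qquad g(x)=1+x+C|x|^p .$$

The function $g$ is convex, and $C=1/2$ when $\varepsilon=1$. Let $\psi$ be any non-decreasing function such that, for all $x$,

$$-\log g(-x)\le\psi(x)\le\log g(x),\qquad |\psi(x)|\le A.\tag{3}$$

Appendix B recalls an example.

**Robust Catoni's Estimator.** Given $\alpha>0$, let $\widehat\mu$ be any solution $\theta$ of

$$\sum_{i=1}^n\psi\big(\alpha(\tilde X_i-\theta)\big)=0.\tag{4}$$

If $\psi$ has jumps, a point where the sum changes sign is also allowed. Throughout, $\delta\in(0,1)$ and

$$\ell=\frac{\log(2/\delta)}n,\qquad s=2A\eta+\ell .$$

## 3. Robust M-estimator for Finite Variance

**Theorem 3.1** (Bhatt et al., 2022a). *Let $\varepsilon=1$ and $\Omega>0$, and suppose that*

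$$m:=\frac{(\Omega+4)A\eta}{2}+2\ell\le\frac12 .$$

*Take $\alpha=\upsilon^{-1/2}(\Omega A\eta+2\ell)^{1/2}$. Then, with probability at least $1-\delta$,*

$$|\widehat\mu-\mu|<\frac{m}{\alpha(1-m)}\le\upsilon^{1/2}\,\frac{\frac{\Omega+4}{2\sqrt\Omega}\sqrt{A\eta}+\sqrt{2\ell}}{1-m}.\tag{5}$$

The condition $m\le1/2$ is the original sample size condition, rearranged. The first bound in (5) is Corollary 3.2 of Bhatt et al. (2022a), and the second is their Eq. (5). Their theorem has one further assertion, which we state with an explicit constant.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\eta>0$. With probability at least $1-2e^{-A\eta n/4}$,*

$$|\widehat\mu-\mu|<\widetilde C\sqrt{\upsilon\eta},\qquad \widetilde C=12e^{A/2}\Big(\frac{\Omega+4}{2\sqrt\Omega}\sqrt A+\sqrt{2\ell/\eta}\Big).$$

The original proof of this assertion assumes $\ell\le A\eta/4$. In that range, $\widetilde C$ is bounded in terms of $A$ and $\Omega$ alone.

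## 4. Robust M-estimator for Infinite Variance

**Theorem 4.1** (Bhatt et al., 2022a). *Let $\varepsilon\in(0,1]$, $\tau>0$, $0<h<1$ and $B>0$, and suppose that*

$$\big(1+h^{-\varepsilon}B^pC\big)\,s\le(1-h)\frac{\tau^{1/\varepsilon}}{(1+\tau)^{p/\varepsilon}}\,C^{-1/\varepsilon}.\tag{6}$$

*Take $\alpha=B(s/\upsilon)^{1/p}$. Then, with probability at least $1-\delta$,*

$$|\widehat\mu-\mu|<(1+\tau)\,\upsilon^{1/p}s^{\varepsilon/p}\Big(h^{-\varepsilon}B^\varepsilon C+\frac1B\Big).\tag{7}$$

*Remark 1.* Condition (6) is Eq. (52) of Bhatt et al. (2022a). Their statement solves it for $n$, and the denominator that results must be understood to be positive. Otherwise $n=1$ would be admissible for every $\delta$, and (7) would fail for $\widehat\mu=X_1$ with a Pareto tail.

### 4.1. Comparison with Bhatt et al. (2022a)

Both proofs use a Chernoff bound and one convexity inequality. The original inequality is

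$$|y-u|^p\le h^{-\varepsilon}|y|^p+(1-h)^{-\varepsilon}u^p .$$

It leaves a power of the unknown $u$, which their Eqs. (38)–(44) serve to remove. This involves two bounding functions, their extreme roots, a change of variables, and a criterion for the existence and size of a root, stated there without proof.

With (1), the power $u^p$ never appears, and all of these steps drop out. The parameters also acquire a direct meaning:

- $h$ is the weight placed on the observation.
- $1/(1+\tau)$ is the slope of the chord of $g$ from $-w$ to $0$.
- Condition (6) says that the remaining weight is non-negative.

### 4.2. Choice of $\tau$, $h$ and $B$

These parameters can be avoided altogether. Let $\kappa=(\varepsilon/p)(pC)^{-1/\varepsilon}$. For $r>0$, differentiation gives

$$\max_{w\ge0}\,(rw-Cw^p)=\kappa r^{p/\varepsilon},\quad\text{attained at }w=\Big(\frac r{pC}\Big)^{1/\varepsilon}.\tag{8}$$

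**Corollary 4.2.** *Suppose that $\rho:=\big((1-e^{-s})/\kappa\big)^{\varepsilon/p}<1$, and take $\alpha=\upsilon^{-1/p}(1-\rho)\big(\rho/(pC)\big)^{1/\varepsilon}$. Then, with probability at least $1-\delta$,*

$$|\widehat\mu-\mu|<\upsilon^{1/p}\frac{\rho}{1-\rho}.\tag{9}$$

*Whenever $(\tau,h,B)$ satisfies (6), we have $\rho<1$, and the radius in (9) is smaller than that in (7).*

As $s\to0$, the radius in (9) is

$$(1+o(1))\,p\,\varepsilon^{-\varepsilon/p}(C\upsilon)^{1/p}s^{\varepsilon/p},$$

which recovers the bound in Corollary 4.2 of Bhatt et al. (2022a).

### 4.3. Corruption Tolerance

The influence function of Appendix B has $A=-\log(1-\kappa)$. For this choice, Bhatt et al. (2022a, Corollary 4.3) obtain the tolerance $\Lambda(\varepsilon)=\kappa/(2A)$.

**Corollary 4.3.** *Let $A=-\log(1-\kappa)$. For every $\varepsilon\in(0,1]$ and $\eta<1/2$, Corollary 4.2 applies as soon as*

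$$n>\frac{\log(2/\delta)}{(1-2\eta)A}.$$

The threshold $\Lambda(\varepsilon)$ is what results when $1-e^{-s}$ is replaced by $s$ in the definition of $\rho$. Its decay as $\varepsilon\downarrow0$ therefore comes from that relaxation and is not a limitation of the estimator.

The value $1/2$ cannot be increased. If $\lfloor\eta n\rfloor\ge n/2$, samples from two arbitrarily distant point masses can be corrupted into the same sample.

### 4.4. Minimax Lower Bound

**Theorem 4.4.** *Let $2e^{-n/4}\le\delta<1$ and $0\le\eta<1$. For every estimator $T:\mathbb R^n\to\mathbb R$, there are a distribution with $\mathbb E|X_1-\mu|^p=\upsilon$ and an adversary obeying (2) such that, with probability greater than $\delta$,*

$$|T(\tilde X_1,\dots,\tilde X_n)-\mu|\ge\tfrac12\,\upsilon^{1/p}\big((1-\delta)\max\{\eta,\ell\}\big)^{\varepsilon/p}.$$

For $\delta\le1/2$, this gives Theorem 4.4 of Bhatt et al. (2022a) with the constant $1/3$. Their statement allows all $\delta<1$, but relies on a bound that they quote only for $\delta<1/2$. We do not claim an absolute constant as $\delta\uparrow1$. The construction is standard: it combines the two-point laws of Devroye et al. (2016) with an adversary who erases the tail, as in Lugosi and Mendelson (2021).

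## 5. Conclusion

The deviation bound for Catoni's estimator under corruption follows from Markov's inequality and Jensen's inequality. Placing the unknown error in the weights of a convex combination removes the nonlinear equation from the analysis at no cost in the constants. It also leads to an explicit tuning that remains valid up to the breakdown point.

## A. Proofs of Main Results

Write $a=\alpha\upsilon^{1/p}$. Below, $Y$ denotes an arbitrary random variable with $\mathbb EY=0$ and $\mathbb E|Y|^p\le a^p$. The variables $Y_i=\alpha(X_i-\mu)$ and their negatives are of this kind.

### A.1. The Chernoff Bound

**Lemma A.1.** *Suppose that $u>0$ satisfies, for every such $Y$,*

$$\mathbb E\,g(Y-u)\le e^{-s}.\tag{10}$$

*Then $|\widehat\mu-\mu|<u/\alpha$ with probability at least $1-\delta$.*

*Proof.* If $\widehat\mu\ge\mu+u/\alpha$, then monotonicity, (2) and $|\psi|\le A$ give

$$0\le\sum_i\psi\big(\alpha(\tilde X_i-\mu)-u\big)\le2A\eta n+\sum_i\psi(Y_i-u).$$

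By Markov's inequality and independence,

$$\mathbb P\{\widehat\mu\ge\mu+u/\alpha\}\le\big(e^{2A\eta}\,\mathbb E\,e^{\psi(Y_1-u)}\big)^n.\tag{11}$$

Since $e^\psi\le g$, this is at most $e^{n(2A\eta-s)}=\delta/2$. For the other tail, negate the data and replace $\psi(x)$ by $-\psi(-x)$, which preserves (3). ∎

If $\widehat\mu$ is only a point of sign change, use $u'<u$ on the right of (11) and let $u'\uparrow u$. This changes nothing, because our upper bounds on that expectation are continuous in $u$.

### A.2. Proof of Theorem 3.1

Here $a^2=\Omega A\eta+2\ell$, so $m=s+a^2/2$. For $0\le u\le1$, expanding the square gives

$$\mathbb E\,g(Y-u)\le1+\frac{a^2}2-u+\frac{u^2}2\le1+\frac{a^2}2-\frac u{1+u}.\tag{12}$$

At $u=m/(1-m)\le1$, the right side is $1-s\le e^{-s}$. Lemma A.1 gives the first bound in (5). For the second, write $m/\alpha=\upsilon^{1/2}m/a$, and use $a\ge\sqrt{\Omega A\eta}$ and $a\ge\sqrt{2\ell}$ on the two summands of $m$. ∎

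### A.3. Proof of Corollary 3.2

For $\delta=2e^{-A\eta n/4}$, the claim is immediate from (5). For general $\delta$, by (11), its reflection and the above bound on $m/\alpha$, it suffices to find $u\le12e^{A/2}m$ with

$$\mathbb Ee^{\psi(Y-u)}\le e^{-9A\eta/4}.$$

Let $m'=9A\eta/4+a^2/2\le9m/8$. If $m'\le1/2$, use (12) with $u=m'/(1-m')\le9m/4$.

Otherwise $m>4/9$, and we take $u=1+4e^{A/2}\le12e^{A/2}m$. We have $e^{\psi(x)}\le g(-1)=1/2$ for $x\le-1$. Also, $m\le1/2$ implies $a\le1$ and $A\eta\le1/4$. Chebyshev's inequality then gives

$$\mathbb Ee^{\psi(Y-u)}\le\frac12+\frac{e^Aa^2}{(u-1)^2}\le\frac9{16}<e^{-9/16}\le e^{-9A\eta/4}.\qquad∎$$

### A.4. Proof of Theorem 4.1

Here $a^p=B^ps$. Define $w>0$ and $u>0$ by

$$Cw^\varepsilon=\frac\tau{1+\tau},\qquad \frac u{1+\tau}=s+Ch^{-\varepsilon}a^p .$$

Then $g(-w)=1-w/(1+\tau)$, and (6) reads $u\le(1-h)w$. The weights in (1) are thus non-negative. By Jensen's inequality, for every real $y$,

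$$\begin{aligned}g(y-u)&\le h\,g\Big(\frac yh\Big)+\frac uw\,g(-w)+\Big(1-h-\frac uw\Big)g(0)\\&=1+y+Ch^{-\varepsilon}|y|^p-\frac u{1+\tau}.\end{aligned}\tag{13}$$

Taking expectations gives $\mathbb E\,g(Y-u)\le1-s\le e^{-s}$. Lemma A.1 now yields the radius

$$\frac u\alpha=\frac{(1+\tau)(1+Ch^{-\varepsilon}B^p)\,s}{B(s/\upsilon)^{1/p}},$$

which is (7). ∎

### A.5. Proof of Corollary 4.2

Let $w=(\rho/(pC))^{1/\varepsilon}$ and $u=\rho w$, and note that $a=(1-\rho)w$. Jensen's inequality for (1) with $h=1-\rho$, followed by (8), gives

$$\begin{aligned}\mathbb E\,g(Y-u)&\le(1-\rho)(1+Cw^p)+\rho(1-w+Cw^p)\\&=1-\kappa\rho^{p/\varepsilon}=e^{-s}.\end{aligned}$$

Lemma A.1 proves (9).

For the comparison, let $a$ and $u$ be as in Section A.4. Setting $y=-a$ in (13) gives $s\le u-C(a+u)^p$. Hence, by (8) with $r=u/(a+u)$,

$$\kappa\rho^{p/\varepsilon}=1-e^{-s}<s\le\kappa\Big(\frac u{a+u}\Big)^{p/\varepsilon}.$$

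Thus $\rho<1$ and $\rho/(1-\rho)<u/a$. The radius in (7) is $\upsilon^{1/p}u/a$. ∎

### A.6. Proof of Corollary 4.3

Since $\kappa=1-e^{-A}$, the condition $\rho<1$ is equivalent to $s<A$, that is, to $\ell<(1-2\eta)A$. ∎

### A.7. Proof of Theorem 4.4

Put $r=(1-\delta)\max\{\eta,\ell\}/2$. Let $X_1$ equal $b$ with probability $r$, and $0$ otherwise. Choose the sign of $b$ so that $b\,T(0,\dots,0)\le0$, and its size so that

$$\upsilon=|b|^p\big(r(1-r)^p+(1-r)r^p\big).$$

Then $\upsilon\le2r|b|^p$. On the all-zero sample, the error is therefore at least $r|b|\ge(\upsilon/2)^{1/p}r^{\varepsilon/p}$, which is the claimed bound.

Let $N$ count the non-zero observations. The adversary sets them all to zero whenever $N\le\eta n$, so it remains to show that $\mathbb P\{N\le\eta n\}>\delta$.

If $\eta\ge\ell$, Markov's inequality gives $\mathbb P\{N>\eta n\}\le r/\eta<1-\delta$.

If $\eta<\ell$, then $r\le1/8$ because $\ell\le1/4$. Using $1-\delta\le\min\{1,\log(1/\delta)\}$, we obtain

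$$-\log\mathbb P\{N=0\}\le\frac{nr}{1-r}\le\frac47(1-\delta)\log\frac2\delta\le\frac47(1+\log2)\log\frac1\delta<\log\frac1\delta .\qquad∎$$

## B. A Bounded Influence Function

For completeness, we verify that the influence function of Bhatt et al. (2022a, Appendix C) satisfies (3).

First, for $x\ge0$,

$$g(x)g(-x)-1=2Cx^p+C^2x^{2p}-x^2\ge0.$$

This is clear when $\varepsilon=1$. When $\varepsilon<1$, the weighted AM–GM inequality with $\lambda=2\varepsilon/p$ gives

$$2Cx^p+C^2x^{2p}\ge\Big(\frac{2Cx^p}{\lambda}\Big)^{\lambda}\Big(\frac{C^2x^{2p}}{1-\lambda}\Big)^{1-\lambda}=x^2,$$

since $C^2=\varepsilon^{2\varepsilon}(1-\varepsilon)^{1-\varepsilon}p^{-p}$. In particular, $g>0$ everywhere.

Let $x_0=(pC)^{-1/\varepsilon}$. By (8), the convex function $g$ has its minimum $1-\kappa$ at $-x_0$. Let $\psi$ be the odd function with

$$\psi(x)=-\log g\big(-\min\{x,x_0\}\big),\qquad x\ge0 .$$

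It is continuous, non-decreasing and bounded by $A=-\log(1-\kappa)$. For $x\ge0$,

$$-\log g(-x)\le\psi(x)\le\log g\big(\min\{x,x_0\}\big)\le\log g(x),$$

and oddness extends (3) to $x<0$.
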